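# What a Hessian Test Certifies: Global Optimization without Exact Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

One route to high-dimensional Bayesian optimization discards the Hessian entries below a cutoff and fits an additive model to the cliques of the remaining dependency graph. Its guarantees require the discarded entries to be zero. We ask what any algorithm can guarantee when they are only at most $\eta$. We count queries, not computation, in the worst case over bounded objectives on $[0,1]^D$ with polynomially bounded gradients.

We first show that additive structure is necessary. If entrywise bounds on the magnitude of the Hessian allow error $\varepsilon$ with $D^L$ queries, then every objective obeying them is within $18D^4\varepsilon$ of an additive function with groups of size $L$. We then show that, for every graph, the cutoff is amplified by the least number of groups of size $L$ that cover its cliques. The upper and lower bounds agree up to polynomial factors for $L=O(\log D)$ and inverse-polynomial accuracy, and are further apart for larger $L$.

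For Erdős–Rényi graphs of constant density, which have $N=D^{\Theta(\log D)}$ cliques, we determine the tradeoff at constant accuracy. With cutoff $N^{-a}$, the query complexity is $D^{\Theta(\log D)}$ for $a>1$ and $\exp(D^{\sqrt{1-a}+o(1)})$ for $0<a<1$. With any inverse-polynomial cutoff it is $D^{\Theta(D)}$. For multi-affine objectives and noisy queries, the threshold moves to $N^{-1/2}$.

## 1 Introduction

Global optimization of a black-box function of $D$ parameters generally takes exponentially many queries. High-dimensional Bayesian optimization (BO) often avoids this cost by assuming that the objective is a sum of functions of a few parameters each. The groups of parameters must then be found.

Rajpal et al. (2023) find them from second derivatives. Their algorithm, DSS-GP-UCB, joins two parameters when their averaged Hessian entry exceeds a cutoff, and uses the maximal cliques as groups. They prove a regret bound that is quasi-polynomial in $D$ when the objective is an exactly additive Gaussian process on an Erdős–Rényi graph.

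However, a noisy test cannot establish that an entry is zero. In multi-agent policy search there is also little reason for it to be zero, since distant agents still affect one another slightly. At best, the test tells us that the discarded entries are small. This raises two questions. How small must they be? And could a method other than additive decomposition make better use of the same information?

The discarded entries have total size at most $D^2\eta$, so one might expect an error of that order. We show that the error can be superpolynomially larger, for every algorithm. Weak interactions outside the graph can cancel the strong interactions inside it at every point that an algorithm is likely to query. Our contributions, for bounded objectives with polynomially bounded gradients, are as follows.

- We prove that additive surrogates are optimal up to polynomial factors under any entrywise bounds on the magnitude of the Hessian, given exact queries and inverse-polynomial accuracy (Theorem 1).
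- We identify the graph parameter that amplifies the cutoff: the number $M_L$ of groups of size $L$ needed to cover all cliques (Theorem 2). For $L=O(\log D)$, an algorithm that uses neither Hessians nor the graph matches the lower bound up to polynomial factors and an inverse-polynomial additive error.
- We determine the tradeoff between cutoff and queries on Erdős–Rényi graphs of constant density (Theorem 3), and locate the threshold for multi-affine objectives under noise (Theorem 4).
- We characterize the graph families on which some inverse-polynomial cutoff permits quasi-polynomial optimization (Corollary 1).

## 2 Background

**Black-box optimization:** An algorithm queries an unknown $v:\Theta\to\mathbb R$, where $\Theta=[0,1]^D$, and returns a point $\hat\theta$. It may be adaptive and randomized, and its computation is unrestricted. Its *error* on a class is the supremum over the class of $\mathbb E[\max v-v(\hat\theta)]$.

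Fix $0<\sigma\le1$. We use three kinds of query, in decreasing order of strength.

- An *exact query* returns the value, gradient and Hessian.
- A *noisy Hessian query* returns the value and all Hessian entries, each with independent $\mathcal N(0,\sigma^2)$ noise.
- A *noisy value* returns only the value, with the same noise.

**Differences and cliques:** For $A\subseteq[D]$, let $\theta^A$ agree with $\theta$ on $A$ and be zero elsewhere. Put $f_\theta(A)\triangleq v(\theta^A)$. For a set function $f$ and disjoint sets $S,A$, define
$$\Delta_Sf(A)\triangleq\sum_{R\subseteq S}(-1)^{|S\setminus R|}f(A\cup R).$$
We write $\Delta_{ij}$ for $\Delta_{\{i,j\}}$ and $S+i$ for $S\cup\{i\}$. For a graph $G$ on $[D]$, let $\Gamma(i)$ be the neighborhood of $i$, let $\omega$ be the largest clique size, and let $N$ be the number of cliques. Cliques need not be maximal, and the empty set is a clique.

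## 3 Related work

**Additive Bayesian optimization:** Kandasamy et al. (2015) study disjoint groups, Rolland et al. (2018) allow overlapping groups, and Han et al. (2021) use trees. Rajpal et al. (2023) learn the graph from Hessians, and leave the removal of their surrogate Hessian to future work. The link between Hessian sparsity and additivity goes back to Griewank and Toint (1982); see also Ba et al. (2024). In contrast to these BO models, our objectives need not be additive.

**Misspecified models:** A uniform error in a linear model can be amplified by roughly the square root of its dimension (Du et al., 2020; Lattimore et al., 2020). Chierichetti et al. (2015) show a similar effect for approximately modular set functions. For kernel bandits, Bogunovic and Krause (2021) obtain an amplification of order $\sqrt{\gamma_T}$, where $\gamma_T$ is the information gain. Our hard instances borrow the basic device of this literature, which is to erase a structured function where it is small. Our results determine the amplification from the graph and the budget.

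**Worst-case approximation and containers:** On convex symmetric classes, optimization is about as hard as uniform approximation (Novak, 1988), and linear methods are optimal for linear functionals (Smolyak's lemma; see Bakhvalov, 1971). Theorem 1 uses that lemma. Its new content is that the approximation can be additive, with group size fixed by the query budget. Our expansion combines the anchored decomposition (Grimmett, 1973; Kuo et al., 2010) with the container branching of Kleitman and Winston (1982). The conversion of a cover into a tree is in the spirit of Ehrenfeucht and Haussler (1989).

## 4 Design

### 4.1 Hessian bounds

**Assumption 1.** We have $D\ge4$ and $v\in C^2(\Theta)$. Everywhere on $\Theta$,
$$|v|\le1,\qquad |\partial_iv|\le\Lambda,\qquad |\partial_i\partial_jv|\le W_{ij}\quad(i\ne j).$$
Here $W$ is symmetric with entries in $[0,\infty]$, and $6D^2\le\Lambda\le D^{c_0}$ for a fixed constant $c_0$.

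Call this class $\mathcal F(W)$. Write $\mathcal F(G,\eta)$ when $W_{ij}=\infty$ on the edges of $G$ and $W_{ij}=\eta$ on the other pairs. Implicit constants may depend on $c_0$. Algorithms know the class unless we say otherwise.

A sampled Hessian test establishes less than membership in $\mathcal F(G,\eta)$, since it inspects only some points. Granting the bound everywhere strengthens our lower bounds. For our upper bounds it is a hypothesis.

Integrating the mixed derivative over a rectangle gives
$$|\Delta_{ij}f_\theta(A)|\le W_{ij}.\tag{1}$$

### 4.2 Additive decomposition

Additivity is usually adopted as a sufficient condition for efficient optimization. Our first result derives it from the existence of an efficient algorithm.

**Theorem 1.** *Let $W$ be arbitrary and let $1\le L<D$ be an integer. Suppose some algorithm with $D^L$ exact queries has error at most $\varepsilon$ on $\mathcal F(W)$. Then there are real numbers $c_A$ such that, for every $v\in\mathcal F(W)$ and $\theta\in\Theta$,*
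$$\Big|v(\theta)-\sum_{|A|\le L}c_A\,v(\theta^A)\Big|\le18D^4\varepsilon .$$

The sum also gives an algorithm. On a grid of spacing $1/\lceil D\Lambda/\varepsilon\rceil$, query the points with at most $L$ nonzero coordinates, and maximize the sum over the whole grid. This has error at most $37D^4\varepsilon$. For inverse-polynomial $\varepsilon$, it uses $D^{O(L)}$ noiseless values. Thus adaptivity, derivatives and non-additive models together gain only polynomial factors. All proofs are in the appendices.

### 4.3 Expansion along cliques

We next construct explicit surrogates for $\mathcal F(G,\eta)$. A call $(S,U)$ of Algorithm 1 approximates $\Delta_Sf_\theta(U)$, where $S$ is a clique and $U$ consists of common neighbors of $S$. A *keep rule* decides which coordinates of $U$ are modeled jointly. The first call is $(\emptyset,[D])$.

> **Algorithm 1: Expand$(S,U)$**
> 1. Choose $K\subseteq U$ by the keep rule, and record the node $(S,K)$.
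> 2. For each $i\in U\setminus K$, put $U_i=K\cup\{j\in U:j<i\}$ and call Expand$(S+i,\ U_i\cap\Gamma(i))$.

The sets $S\cup K$ are the *groups*. Define the surrogate, its *width* and its *weight* by
$$\tilde v(\theta)\triangleq\sum_{(S,K)}\Delta_Sf_\theta(K),\qquad \ell\triangleq\max_{(S,K)}|S\cup K|,\qquad w\triangleq\sum_{(S,K)}2^{|S|}.$$

> **Algorithm 2: Optimize**, with accuracy $\varepsilon\in(0,1]$
> 1. Set $n=\lceil D\Lambda/\varepsilon\rceil$ and $\zeta=\varepsilon/(16(2D+1)^\ell)$.
> 2. List the $P$ points of the grid $\{0,1/n,\dots,1\}^D$ with at most $\ell$ nonzero coordinates.
> 3. Average $\lceil2\zeta^{-2}\ln(16P/\varepsilon)\rceil$ noisy values at each listed point.
> 4. Substitute these averages into $\tilde v$ and return a maximizer over the whole grid.

**Proposition 1.** *For every graph $G$ and every keep rule:*

1. *Every clique lies in a group.*
2. *Every $v\in\mathcal F(G,\eta)$ satisfies $\|v-\tilde v\|_\infty\le D\eta w/2$.*
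3. *Algorithm 2 uses $(D/\varepsilon)^{O(\ell)}$ noisy values and has error at most $\varepsilon+D\eta w$ on $\mathcal F(G,\eta)$.*

### 4.4 The cost of a cutoff

Let $M_L$ be the least number of sets of size at most $L$ such that every clique of $G$ lies in one of them. These sets need not be cliques. Put $M_L=\infty$ if $L<\omega$.

**Theorem 2.** *For every graph $G$, cutoff $\eta\ge0$, integer $L\ge1$ and $\varepsilon\in(0,1]$, the following hold on $\mathcal F(G,\eta)$.*

**(a)** *If $L<D$, every algorithm with at most $D^L$ exact queries has error at least*
$$\frac12\min\Big\{1,\ \frac{\eta M_L}{18D^5}\Big\}.$$
*The minimum is read as $1$ when $M_L=\infty$.*

**(b)** *If $L\ge\omega$, an algorithm that is given $L$ and $\eta$ but not $G$ uses $(D/\varepsilon)^{O(L)}$ noisy values and has error at most*
$$\varepsilon+2D\,3^L\,\eta M_L .$$

**(c)** *If $L\ge\omega$ and $\delta>0$, an algorithm that is given $G$ uses $(D/\varepsilon)^{O((4L)^{1+1/\delta})}$ noisy values and has error at most*
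$$\varepsilon+2D\,\eta M_L^{1+\delta}.$$

For $L=O(\log D)$, the factor $3^L$ is polynomial, so (a) and (b) identify the cost of the cutoff as $\eta M_L$ up to polynomial factors. Part (c) removes $3^L$ for larger groups. Small $\delta$ nearly matches the exponent of $M_L$, and large $\delta$ nearly matches the exponent of $L$.

The bounds transfer to cumulative regret. The proof of (a) bounds the average regret of the queries themselves. In (b) and (c), one can play the returned point in all remaining rounds.

## 5 Validation

We now evaluate these bounds on the graph model of Rajpal et al. (2023) and on objectives from tabular policy search. The evaluation is analytic; we report no experiments.

### 5.1 Erdős–Rényi dependency graphs

**Theorem 3.** *Fix $p\in(0,1)$ and $\varepsilon\in(0,1/2)$, and draw $G\sim G(D,p)$. Let $Q$ be the least number of queries that gives error at most $\varepsilon$ on $\mathcal F(G,\eta)$, for any one of the three kinds of query. With probability tending to one,*
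$$N=D^{(1/2+o(1))\log_{1/p}D},$$
*and the following hold for fixed $a$ and $c$.*

| Cutoff | Query complexity |
|---|---|
| $\eta\le N^{-a}$, $a>1$ | $Q=D^{\Theta(\log D)}$ |
| $\eta=N^{-a}$, $0<a<1$ | $Q=\exp\big(D^{\sqrt{1-a}+o(1)}\big)$ |
| $\eta\ge D^{-c}$, $c>0$ | $Q=D^{\Theta(D)}$ |

With its other parameters fixed, DSS-GP-UCB applies an inverse-polynomial cutoff to the averaged Hessian. By the last row, a certificate of that precision lets no algorithm improve on exhaustive grid search by more than a constant factor in the exponent. This is consistent with the theorems of Rajpal et al., which assume an exactly additive prior. It shows that their test cannot substitute for that assumption.

### 5.2 Tabular policies

The hard instances above have narrow peaks. We next show that the phenomenon survives without them.

Suppose $\theta_i$ is the probability of a binary decision that is taken at most once per episode, using an independent coin. Drawing all coins in advance shows that the expected return is *multi-affine*, that is, affine in each coordinate. Let $\mathcal M(G,\eta)$ consist of the multi-affine members of $\mathcal F(G,\eta)$, and put
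$$Z_m\triangleq\sum_{S\text{ clique}}m^{-|S|}.$$

**Theorem 4.** *The following hold on $\mathcal M(G,\eta)$.*

**(a)** *For every $G$ and $\varepsilon>0$, $\lceil8N^2/\varepsilon^2\rceil$ noisy values suffice for error $\varepsilon+D^2\eta\sqrt N/2$.*

**(b)** *For every $G$ and $m\ge2$, if $4e/\sqrt{Z_m}\le\eta\le1$, then every algorithm with at most $\sigma e^m/(50D^2)$ noisy Hessian queries has error at least $1/2$.*

**(c)** *Take $G$ and $\varepsilon$ as in Theorem 3, and let $\eta=N^{-a}$. With probability tending to one, $D^{O(\log D)}$ noisy values suffice if $a>1/2$. If $0<a<1/2$, at least $\exp(D^{1-\sqrt{2a}-o(1)})$ noisy Hessian queries are needed.*

### 5.3 Graphs that tolerate a practical cutoff

Averaging polynomially many noisy Hessians gives inverse-polynomial precision. We can say exactly when such precision is enough. Here *quasi-polynomial* means $\exp((\log D)^{O(1)})$.

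**Corollary 1.** *For any sequence of graphs $G_D$ on $[D]$, the following are equivalent.*

1. *For some constant $c>0$, quasi-polynomially many noisy values give error at most $1/4$ on $\mathcal F(G_D,D^{-c})$.*
2. *For some constant $c>0$, quasi-polynomially many noisy Hessian queries give error at most $1/4$ on $\mathcal M(G_D,D^{-c})$.*
3. *The cliques of $G_D$ can be covered by $D^{O(1)}$ sets of size $(\log D)^{O(1)}$.*

## 6 Conclusion

Bounds on the magnitude of Hessian entries permit efficient global optimization only by forcing approximate additivity. Under exact additivity, small cliques are enough. Under a cutoff $\eta$, the cliques must also fit into roughly $1/\eta$ small groups, up to the losses in Theorem 2.

Two gaps remain. For general graphs and large $L$, Theorem 2(c) does not match the error and the budget simultaneously. For multi-affine objectives, we locate the Erdős–Rényi threshold but do not determine the query exponent beyond it.

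## Appendix A: Proof of Proposition 1

**Part 1.** Let $R$ be a clique. The first call satisfies $S\subseteq R\subseteq S\cup U$. If a call satisfies this and $R\not\subseteq S\cup K$, take the largest $i\in R\setminus(S\cup K)$. Then $R\setminus(S+i)\subseteq U_i\cap\Gamma(i)$, so the child indexed by $i$ satisfies it too. Since $S$ grows, we reach a group containing $R$.

**Part 2.** Write $f=f_\theta$. Adding the elements of $U\setminus K$ in increasing order gives
$$\Delta_Sf(U)=\Delta_Sf(K)+\sum_{i\in U\setminus K}\Delta_{S+i}f(U_i).$$
Delete the non-neighbors $j$ of $i$ from $U_i$ one at a time. Each deletion changes the corresponding term by a value of $\Delta_{S+i+j}f$. This is a signed sum of $2^{|S|}$ values of $\Delta_{ij}f$, each of magnitude at most $\eta$ by (1).

Passing to the child therefore costs at most $D\eta\,2^{|S+i|}/2$. The first call represents $f([D])=v(\theta)$, and summing over all other calls proves the claim.

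**Part 3.** There are at most $D^h$ nodes with $|S|=h$. Hence $w\le(2D+1)^\ell$ and $w\zeta\le\varepsilon/16$. Also $P\le(Dn+1)^\ell$, which gives the query count.

By the Gaussian tail bound, with probability at least $1-\varepsilon/8$ all averages are within $\zeta$ of their means. Rounding a maximizer to the grid costs at most $D\Lambda/(2n)\le\varepsilon/2$. Thus, if on this event the estimated surrogate is within $\xi$ of $v$ on the grid, the error is at most
$$\varepsilon/2+2\xi+2\cdot\varepsilon/8.\tag{2}$$
The surrogate is a signed sum of $w$ values, so we may take $\xi=D\eta w/2+w\zeta$. ∎

## Appendix B: Proof of Theorem 1

We begin with a helper lemma that turns a set function into a hard objective. It is a coordinatewise version of the hidden-bump argument (Nemirovski and Yudin, 1983).

**Lemma 1.** *Let $1\le L<D$. Suppose $f:2^{[D]}\to[-1,1]$ vanishes on all sets of size at most $L$ and satisfies $|\Delta_{ij}f|\le W_{ij}/(9D^4)$. Then every algorithm with at most $D^L$ exact queries has error at least $f([D])/2$ on $\mathcal F(W)$.*

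*Proof.* Let $q=D^2$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$, such that $\psi(1/2)=1$ and $|\psi'|\le3$. For $z\in\{0,\dots,q-1\}^D$, set $u_i=\psi(q\theta_i-z_i)$ and
$$v_z(\theta)\triangleq\sum_Af(A)\prod_{i\in A}u_i\prod_{i\notin A}(1-u_i).$$
This is an average of values of $f$. Its first and mixed second derivatives in $u$ are averages of first and second differences of $f$. Therefore
$$|v_z|\le1,\qquad|\partial_iv_z|\le6q\le\Lambda,\qquad|\partial_i\partial_jv_z|\le9q^2\max|\Delta_{ij}f|\le W_{ij}.$$
So $v_z\in\mathcal F(W)$. Setting every $u_i=1$ shows that $\max v_z\ge f([D])$.

Let $A_z(\theta)=\{i:q\theta_i-z_i\in(0,1)\}$. For $i\notin A_z(\theta)$, the function $u_i$ vanishes near $\theta$. Hence $v_z$ vanishes near $\theta$ whenever $|A_z(\theta)|\le L$. For fixed $\theta$ and uniform $z$,
$$\mathbb P(|A_z(\theta)|>L)\le\binom D{L+1}q^{-L-1}\le D^{-L-1}.$$

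Run the algorithm on the zero function. Its queries and output are independent of $z$, and there are at most $2D^L$ of them. With probability at least $1-2/D\ge1/2$, the function $v_z$ vanishes near all of them. On that event the run on $v_z$ is identical, and every query and the output have regret at least $f([D])$. Averaging over $z$ completes the proof. ∎

*Proof of Theorem 1.* Let $\mathcal S$ consist of the set functions with $|f|\le1$ and $|\Delta_{ij}f|\le W_{ij}$. It is compact, convex and symmetric, so it is the unit ball of a norm on its span $E$. Let $E_0\subseteq E$ be the subspace of functions that vanish on all sets of size at most $L$.

For $f\in\mathcal S\cap E_0$, Lemma 1 applied to $\pm f/(9D^4)$ gives $|f([D])|\le18D^4\varepsilon$. By Hahn–Banach, the functional $f\mapsto f([D])$ on $E_0$ extends to a functional $\phi$ on $E$ of norm at most $18D^4\varepsilon$.

The functional $f([D])-\phi(f)$ vanishes on $E_0$, which is the common kernel of the evaluations $f(A)$ with $|A|\le L$. It therefore equals $\sum_{|A|\le L}c_Af(A)$ on $E$, for some coefficients $c_A$. By (1), $f_\theta\in\mathcal S$ for every $v\in\mathcal F(W)$ and every $\theta$. Substituting $f_\theta$ proves the theorem. ∎

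## Appendix C: Proof of Theorem 2

**Part (a).** If $\omega>L$, choose a clique $S$ of size $L+1$ and apply Lemma 1 to $f(A)=\mathbf 1\{S\subseteq A\}$.

Otherwise, let $M^*$ be the optimum of the fractional version of the covering problem that defines $M_L$. For a ground set of $N$ elements, the integral optimum is at most $1+\ln N$ times the fractional optimum (Lovász, 1975). Since $N\le2^D$ and $D\ge4$, we get $M^*\ge M_L/D$.

Linear programming duality gives weights $\beta_S\ge0$ on the cliques such that
$$g(A)\triangleq\sum_{S\subseteq A}\beta_S$$
satisfies $g([D])=M^*$, and $g(A)\le1$ whenever $|A|\le L$. For a non-edge $ij$, no clique contains both endpoints, so $\Delta_{ij}g=0$.

Put $g_0(A)=g(A)\mathbf 1\{|A|\le L\}$. Its values lie in $[0,1]$, so $|\Delta_{ij}g_0|\le2$. Hence
$$f\triangleq\min\Big\{\frac1{M^*},\frac{\eta}{18D^4}\Big\}\,(g-g_0)$$
satisfies the hypotheses of Lemma 1. Moreover, $f([D])\ge\min\{1,\eta M_L/(18D^5)\}$.

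**Part (b).** For the analysis, consider the keep rule $K=\emptyset$. It visits each clique exactly once, by listing its elements in decreasing order. Thus
$$\tilde v(\theta)=\sum_{S\text{ clique}}\Delta_Sf_\theta(\emptyset),\qquad w=\sum_{S\text{ clique}}2^{|S|}\le3^LM_L .$$

The algorithm collects the data of Algorithm 2 with $\ell=L$. For each grid point $\theta$ and every set $S$ of size at most $L$, it forms the estimate $d_S$ of $\Delta_Sf_\theta(\emptyset)$. It then maximizes over the grid the sum
$$\sum_{|S|\le L}d_S\,\mathbf 1\{|d_S|>2^{|S|}(\eta+\zeta)\}.$$
This does not use $G$.

Suppose all averages are within $\zeta$ of their means. A non-clique $S$ has $|\Delta_Sf_\theta(\emptyset)|\le2^{|S|-2}\eta$, so it is discarded. A clique contributes an error of at most $2^{|S|}(\eta+2\zeta)$, whether it is kept or discarded. So (2) applies with $\xi=D\eta w/2+w(\eta+2\zeta)$. The resulting error is at most $\varepsilon+(D+2)\eta w$, which proves (b).

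For part (c), we need a keep rule of small weight.

**Lemma 2.** *Let $B\ge\omega$. Suppose a function $\mu\ge1$ on the cliques satisfies*
$$\sum_{i\notin S:\ S+i\text{ clique}}\mu(S+i)\le B\mu(S)$$
*for every clique $S$. For each $\delta>0$, some keep rule has $\ell\le(4B)^{1+1/\delta}$ and $w\le2\mu(\emptyset)^{1+\delta}$.*

*Proof.* Put $r=(4B)^{1/\delta}$ and keep $K=\{i\in U:\mu(S+i)\ge\mu(S)/r\}$. Then $|K|\le rB$, so $\ell\le\omega+rB\le4Br$. The children of a node satisfy
$$\sum_{i\in U\setminus K}\mu(S+i)^{1+\delta}\le\Big(\frac{\mu(S)}r\Big)^\delta B\mu(S)=\frac14\mu(S)^{1+\delta}.$$
Since $\mu\ge1$, there are at most $4^{-h}\mu(\emptyset)^{1+\delta}$ nodes with $|S|=h$. Multiply by $2^h$ and sum over $h$. ∎

**Part (c).** Fix an optimal cover, and let $\mu(S)$ count its sets that contain $S$. Lemma 2 applies with $B=L$ and $\mu(\emptyset)=M_L$. Proposition 1 finishes the proof. ∎

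## Appendix D: Proof of Theorem 3

We first record properties of the random graph. We then bound the number of cliques that one group can contain, and finally apply Theorem 2 and Proposition 1. Throughout, $D$ is large and
$$k=\log_{1/p}D,\qquad k_0=\lfloor k-3\log_{1/p}k\rfloor,\qquad p_+=p+1/k,\qquad s=\lceil4k^2\ln D\rceil .$$

**Lemma 3.** *With probability tending to one, all of the following hold.*

- **(E1)** *For every $j$, there are at most $D^{j+2}p^{\binom j2}$ ordered $j$-cliques.*
- **(E2)** *Every set of $j\le k$ vertices has at most $6Dp^j+k^3$ common neighbors. If $j\le k_0$, it has at least $Dp^j/4$.*
- **(E3)** *Every set of $y+1$ vertices contains a vertex with at most $p_+y+s$ neighbors in that set.*

*Proof.* (E1) follows from Markov's inequality and a union bound over $j\le D$.

In (E2), the number of common neighbors is binomial with mean between $Dp^j/2$ and $Dp^j$. For $j\le k_0$, this mean is at least $k^3/2$. Chernoff's bounds give failure probability $e^{-\Omega(k^3)}$ for each of the $e^{O(k^2)}$ sets.

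(E3) is immediate for sets of size at most $s$. By Hoeffding's inequality, a set of size $x>s$ has edge density above $p_+$ with probability at most $e^{-x(x-1)/k^2}\le D^{-4x}$. There are at most $D^x$ such sets. If the density is at most $p_+$, a vertex of minimum degree suffices. ∎

Assume these events from now on. By (E2), the number $N_j$ of $j$-cliques satisfies
$$N_j\ge\frac{(D/4)^jp^{\binom j2}}{j!}\qquad(j\le k_0).\tag{3}$$
Now $\log_D(D^jp^{\binom j2})=j-j(j-1)/(2k)$. This increases for $j\le k$ and has maximum $k/2+O(1)$. Together, (E1) and (3) give
$$k_0\le\omega\le3k,\qquad N=D^{(1+o(1))k/2}.$$
Factors of $e^{O(k\ln k)}$, including all polynomials in $D$, are $N^{o(1)}$. For fixed $x$ and $j=xk+O(1)$, we therefore have
$$D^jp^{\binom j2}=N^{2x-x^2+o(1)}.\tag{4}$$

**Lemma 4.** *For fixed $\lambda\in(0,1)$ and $L=\lfloor D^\lambda\rfloor$, we have $M_L\ge N^{1-\lambda^2-o(1)}$. For each constant $C$, there is $\alpha\in(0,1)$ such that $M_{\lfloor\alpha D\rfloor}\ge D^C$ for all large $D$.*

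*Proof.* Let $F(x)$ be the largest number of cliques in a set of size at most $x$. Order such a set by repeatedly removing a vertex supplied by (E3). Classifying nonempty cliques by their first vertex gives
$$F(x)\le(1+x)F(p_+x+s).$$
Put $s'=s/(1-p_+)$ and iterate $t_0=\lceil\log_{1/p_+}L\rceil$ times from $x=L$. After $t$ steps, the argument is at most $Lp_+^t+s'$. Also $F(1+s')\le(2+s')^\omega$, and $Lp_+^t\ge1$ for $t<t_0$. Hence
$$F(L)\le(2+s')^{\omega+t_0}\prod_{t<t_0}Lp_+^t=\exp\Big(\frac{\ln^2L}{2\ln(1/p)}+O(k\ln k)\Big)=N^{\lambda^2+o(1)}.$$
The first claim follows from $M_L\ge N/F(L)$.

For the second claim, let $F_j(x)$ be the corresponding maximum for $j$-cliques. The same ordering gives
$$F_j(x)\le\sum_{y=0}^{\lfloor x\rfloor-1}F_{j-1}(p_+y+s).$$
Set $b_0=0$ and $b_j=(s+b_{j-1})/p_+$. Induction on $j$, bounding the sum by an integral, gives
$$F_j(x)\le\frac{(x+b_j)^j\,p_+^{\binom j2}}{j!}.$$
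Take $j=\lfloor k/2\rfloor$. Then $b_j\le s'\sqrt D\le\alpha D$ for large $D$, and $(p_+/p)^{\binom j2}\le e^{j/(4p)}$. By (3),
$$M_{\lfloor\alpha D\rfloor}\ge\frac{N_j}{F_j(\alpha D)}\ge\big(8\alpha e^{1/(4p)}\big)^{-j}.$$
This exceeds $D^C$ when $\alpha$ is small enough. ∎

We now prove the three rows of the theorem. The lower bounds allow exact queries and the upper bounds use noisy values, so they cover all three kinds of query.

**First row.** Apply Theorem 2(b) with $L=\lceil3k\rceil$ and accuracy $\varepsilon/2$. Since $M_L\le N$, the term $2D3^L\eta M_L$ tends to zero. For the lower bound, apply Theorem 2(a) with $L=\omega-1$.

**Second row.** Let $0<\lambda<\sqrt{1-a}$ and $L=\lfloor D^\lambda\rfloor$. By Lemma 4, $\eta M_L/D^5\to\infty$. Theorem 2(a) gives $Q>D^L$.

Now let $\sqrt{1-a}<\lambda<1$ and $h=\lceil(1-\lambda)k\rceil$. Keep $K=\emptyset$ when $|S|<h$, and keep $K=U$ when $|S|=h$. By (E2), (E1) and (4),
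$$\ell\le h+6D^\lambda+k^3,\qquad w\le\sum_{j\le h}2^jD^{j+2}p^{\binom j2}=N^{1-\lambda^2+o(1)}.$$
Thus $D\eta w\to0$, and Proposition 1 with accuracy $\varepsilon/2$ gives $Q\le D^{O(D^\lambda)}$. Let $\lambda$ approach $\sqrt{1-a}$ from each side.

**Third row.** Lemma 4 with $C=c+6$ and Theorem 2(a) give $Q>D^{\lfloor\alpha D\rfloor}$. Keeping all coordinates in the first call gives $\tilde v=v$. By (2), Algorithm 2 then attains error $\varepsilon$ with $D^{O(D)}$ noisy values. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 1

Use the coordinates $x_i=2\theta_i-1$. Write $x_S=\prod_{i\in S}x_i$ and $v=\sum_S\hat v(S)x_S$. A multi-affine function attains its maximum at a corner.

**Part (a).** In these coordinates, mixed second derivatives on non-edges are bounded by $\eta/4$. Let $v_G=\sum_{S\text{ clique}}\hat v(S)x_S$. We claim that, at every corner,
$$|v-v_G|\le D^2\eta\sqrt N/4.\tag{5}$$

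By reflecting coordinates, it suffices to consider the corner $\mathbf 1$. Write $\partial_S=\prod_{i\in S}\partial/\partial x_i$ and define
$$\Phi(t)\triangleq\sum_{S\text{ clique}}(1-t)^{|S|}\,\partial_Sv(t\mathbf 1),\qquad0\le t\le1 .$$
Then $\Phi(0)=v_G(\mathbf 1)$ and $\Phi(1)=v(\mathbf 1)$. On differentiating, the derivatives indexed by cliques cancel, leaving
$$\Phi'(t)=\sum_{S\text{ clique}}\ \sum_{i:\ S+i\text{ not a clique}}(1-t)^{|S|}\,\partial_{S+i}v(t\mathbf 1).$$

In each term, choose $j\in S$ not adjacent to $i$, and put $R=S\setminus\{j\}$. For a fixed ordered pair $(i,j)$, at most $N$ sets $R$ occur, each once. Let $g=\partial_{\{i,j\}}v$, and let $Y$ have independent $\pm1$ coordinates of mean $t$. Taylor expansion at $t\mathbf 1$ and orthogonality give
$$\sum_R(1-t^2)^{|R|}\big(\partial_Rg(t\mathbf 1)\big)^2=\mathbb E\,g(Y)^2\le(\eta/4)^2 .$$
Since $(1-t)^2\le1-t^2$, Cauchy–Schwarz bounds the contribution of $(i,j)$ by $\eta\sqrt N/4$. Summing over pairs and integrating proves (5).

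Query $T$ uniform corners, and estimate each clique coefficient $\hat v(S)$ by the mean of the observations multiplied by $x_S$. Each estimate is unbiased with variance at most $2/T$. The expected uniform error in $v_G$ is therefore at most $N\sqrt{2/T}\le\varepsilon/2$. Maximizing the estimate over the corners loses at most twice the sum of this error and (5).

**Part (b).** On $\{\pm1\}^D$, let
$$g(x)\triangleq Z_m^{-1}\sum_{S\text{ clique}}m^{-|S|}x_S.$$
Then $|g|\le1=g(\mathbf 1)$. The hypercontractive inequality (Bonami, 1970) states that, for $m\ge2$ and the uniform measure,
$$\Big\|\sum_Sa_Sx_S\Big\|_m^2\le\sum_S(m-1)^{|S|}a_S^2.$$
It gives $\|g\|_m\le Z_m^{-1/2}$. With $\tau=eZ_m^{-1/2}\le\eta/4$, Markov's inequality gives $\mathbb P(|g|>\tau)\le e^{-m}$.

Let $f$ be $g$ minus its truncation to $[-\tau,\tau]$. For $z\in\{\pm1\}^D$, let $v_z$ be the multi-affine extension of $x\mapsto f(z_1x_1,\dots,z_Dx_D)$. In the coordinates $\theta$, a mixed second derivative of a multi-affine function is an alternating sum of four of its values. On a non-edge only the truncation contributes, so this derivative is at most $4\tau\le\eta$ in magnitude. Hence $v_z\in\mathcal M(G,\eta)$, and $\max v_z\ge1-\tau\ge3/4$.

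For uniform $z$ and fixed $\theta$, we have $\mathbb E|v_z(\theta)|\le\mathbb E|f|\le e^{-m}$. The mean vector of a reply thus has expected $\ell_1$ norm at most $5D^2e^{-m}$. The expected total variation distance between that reply and a reply for the zero function is at most $5D^2e^{-m}/(2\sigma)$.

Couple the runs on $v_z$ and on zero maximally at each query, until they first differ. The run on zero is independent of $z$, so under the stated budget the runs differ with probability at most $1/20$. The expected value of the output is at most $e^{-m}+1/20<1/4$. The error is therefore at least $1/2$.

**Part (c).** For $a>1/2$, we have $D^2\eta\sqrt N\to0$, so (a) applies with accuracy $\varepsilon/2$. For $0<a<1/2$, fix $0<\lambda<1-\sqrt{2a}$, and take $m=D^\lambda$ and $j=\lfloor(1-\lambda)k\rfloor$. By (3) and (4),
$$Z_m\ge N_jm^{-j}\ge N^{(1-\lambda)^2-o(1)}.$$
Thus $\eta\sqrt{Z_m}\to\infty$, and (b) applies. ∎

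**Proof of Corollary 1.** Statement 3 implies statement 1 by Theorem 2(c), with $\delta=1$, $\varepsilon=1/8$ and $c$ sufficiently large. Statement 1 implies statement 2 because the class is smaller and the queries are stronger.

Assume statement 2. Choose $m=(\log D)^{O(1)}$, with $m\ge2$, so that the budget is at most $\sigma e^m/(50D^2)$. Theorem 4(b) forces $Z_m<(4eD^c)^2$. Since $Z_m\ge(1+1/m)^\omega$, we obtain $\omega\le2m\ln Z_m=(\log D)^{O(1)}$.

For a clique $S$, define
$$\mu(S)\triangleq\sum_{R\supseteq S,\ R\text{ clique}}m^{-|R\setminus S|}.$$
Then $\mu\ge1$, $\mu(\emptyset)=Z_m$, and
$$\sum_{i\notin S:\ S+i\text{ clique}}\mu(S+i)=\sum_{R\supseteq S,\ R\text{ clique}}|R\setminus S|\,m^{1-|R\setminus S|}\le m\omega\,\mu(S).$$
Lemma 2 with $B=m\omega$ and $\delta=1$ gives at most $2Z_m^2$ groups, each of size at most $(4m\omega)^2$. By Proposition 1, they cover every clique. This is statement 3. ∎
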